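# A Threshold at Factor Two for Cooperative Cuts without Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimum cut of an undirected graph on $n$ nodes, where the cost of an edge set is a nondecreasing submodular function given by a value oracle. The number of queries needed changes abruptly at approximation factor two. For every fixed factor strictly between one and two, $2^{\tilde\Theta(\sqrt n)}$ queries are necessary and sufficient. The lower bound holds even for randomized algorithms and matroid rank costs. For every fixed factor above two, $2^{n^{o(1)}}$ deterministic queries suffice if computation between queries is unrestricted. Exact minimization takes $2^{\Theta(n)}$ queries.

## 1. Introduction

A most probable explanation for a distribution $p(\sigma)\propto\exp(-E(\sigma))$ is a labeling $\sigma$ of least energy. In the *cooperative cut* model of Jegelka & Bilmes (2011), a binary labeling cuts a graph, and its energy is a submodular function of the cut edges. With two terminals $s,t$ that must be separated, they obtain approximation factors $n/2$ and $O(\sqrt m\log m)$ on graphs with $n$ nodes and $m$ edges. They also rule out a factor $o(\sqrt{m/\log m})$ with polynomially many queries (see also Jegelka & Bilmes, 2017).

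Their hard instance consists of parallel $(s,t)$-paths. With paths of constant length, the same proof shows that every constant factor needs $2^{\Omega(n)}$ queries. The terminals are essential here, since any inner node can be cut off by two edges. The experiments of Jegelka & Bilmes (2011), however, compute a *global* minimum cut through a sequence of $(s,t)$-cuts. Their upper bounds transfer to this problem, and their lower bound does not. We ask how much of the hardness remains.

Earlier work on special cases suggests that little remains. For label costs, Ghaffari et al. (2017) find a $(1+\varepsilon)$-approximate global cut in polynomial time. Fomin et al. (2023) do the same for all nondecreasing submodular costs on planar multigraphs. They also prove the closest lower bounds that we know: $m^{\Omega(\log(1/\varepsilon))}$ queries for a factor $1+\varepsilon$, and $m^{\Omega(\log m)}$ for an exact solution. These bounds leave room for a polynomial-time approximation scheme on all graphs.

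We show that there is no such scheme in the oracle model: every fixed factor below two needs $2^{\Omega(\sqrt n)}$ queries. Our main result is that the constant two cannot be raised. No choice of graphs and submodular costs gives a lower bound of the form $2^{n^{\Omega(1)}}$ for a fixed factor above two.

| Fixed factor $\alpha$ | Queries necessary | Queries sufficient |
|---|---|---|
| $\alpha=1$ | $\Omega(2^n/\sqrt n)$ (Theorem 10) | $2^{n-1}$ (enumeration) |
| $1<\alpha<2$ | $2^{\Omega(\sqrt n)}$ (Theorem 9) | $2^{O(\sqrt n\log^{3/2}n)}$ (Theorem 8) |
| $\alpha>2$ | | $\exp\exp\big((\log n)^{3/4+o(1)}\big)$ (Theorem 7) |

The lower bounds allow randomization, and the algorithms are deterministic. Theorem 8 also bounds running time. Theorem 7 bounds only the number of queries.

### 1.1. The model without terminals

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph. A labeling $\sigma\in\{\pm1\}^{\mathcal V}$ cuts the edges $\delta(\sigma)=\{uv\in\mathcal E:\sigma_u\ne\sigma_v\}$ and has energy $f(\delta(\sigma))$. The two constant labelings have energy zero, and we seek the most probable among the others:

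$$\min\ f(\delta(\sigma))\quad\text{s.t. }\sigma\text{ is not constant}.\tag{1}$$

We denote an optimal labeling by $\sigma^*$, its cut by $C^*$, and its cost by $\mathrm{OPT}$. The graph is known, and a query returns $f(A)$ for any chosen $A\subseteq\mathcal E$. A randomized algorithm must succeed with probability at least $2/3$ on every input.

### 1.2. Preliminaries and notation

The cost $f$ is nondecreasing and submodular, with $f(\emptyset)=0$. Thus the marginal cost $f(A\mid Q)=f(A\cup Q)-f(Q)$ does not increase when $Q$ grows. The *polymatroid* of $f$ is
$$P_f=\{w\in\mathbb R_+^{\mathcal E}: w(A)\le f(A)\text{ for all }A\subseteq\mathcal E\},$$
and we write $|w|=w(\mathcal E)$. For $w\in P_f$, the *tight* sets, those with $w(A)=f(A)$, are closed under union. Unconstrained submodular minimization takes polynomially many queries. For both facts see Fujishige (2005).

An ordinary minimum cut with edge weights $f(\{e\})$ costs at most $m\cdot\mathrm{OPT}$, because $f(C)\le\sum_{e\in C}f(\{e\})\le mf(C)$. We call it the *linearized solution*.

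Our algorithms merge nodes into blocks. For blocks $v,u$, let $\mathcal E(v,u)$ be the edges between them and $\delta(v)$ the edges leaving $v$. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $L^q$ norms refer to probability measures.

## 2. Algorithms

We first treat factors above two, which takes most of the work, and then factors below two.

### 2.1. Approximation by branching on tests

If $w\in P_f$ has about half of its weight on $C^*$, then $\mathrm{OPT}$ is at least about $|w|/2$. We build such a vector in small steps. Each step chooses from a list of increments, one of which has about half of its weight on $C^*$. The existence of a short list is a statement about Markov chains.

#### 2.1.1. Tests

Fix $\varepsilon\in(0,1/4)$. Throughout Section 2.1, $n$ is sufficiently large and implicit constants may depend on $\varepsilon$. Let $P$ be a Markov chain with between $2$ and $n$ states and with $P(v,v)=0$ for all $v$.

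**Definition 1.** A *test* is a probability distribution $y$ on ordered pairs of states. It has *width* at most $t$ if $y(v,u)\le t\,q(v)P(v,u)$ for all $v,u$ and some probability distribution $q$. A $\pm1$ labeling $\sigma$ of the states *hits* $y$ if
$$\Pr_{(v,u)\sim y}[\sigma_v\ne\sigma_u]\ge\tfrac12-\varepsilon .$$
It *avoids* a list of tests if it hits none of them.

**Lemma 1.** *There is $t=\exp\big(O((\log n)^{3/4}(\log\log n)^3)\big)$ with the following property. Every such chain has distinct states $v_0,u_0$ and a list of at most $\exp(t)$ tests of width at most $t$, such that every labeling with $\sigma_{v_0}\neq\sigma_{u_0}$ hits a test in the list.*

The proof occupies Sections 2.1.2–2.1.4. It builds a sequence of summaries of a random state, each of which predicts the state's label under every labeling that avoids the tests. The information in the summaries cannot keep dropping quickly. Where the drop is small, we conclude that such labelings rarely cut a typical transition.

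We use the parameters
$$K=\lceil(\log n)^{1/4}\rceil,\qquad s=2-\frac1K,\qquad C_0=\frac{10K}{\varepsilon^2},\qquad \Lambda=(4C_0)^K,$$
$$\kappa=\frac{\log2}{\log(32\Lambda)},\qquad \tau=(100K)^{1/\kappa},\qquad \xi=\frac1{16\Lambda\tau},$$
$$\beta=\frac1{2C_0}\Big(\frac{\xi}{48K}\Big)^{2K},\qquad D=\frac{(n/\beta)^{1/K}}{\beta^2},\qquad t_0=\frac{n^{2\kappa}}\beta .$$
They satisfy $\kappa\le1/2$, $\ 3\beta+2\beta/\varepsilon\le1/(100K)$, and
$$\log(1/\beta)=O(K^2\log^2K),\qquad \log D=O(K^3),\qquad\log t_0=O(K^3).\tag{2}$$

#### 2.1.2. Choice of a scale

Let $\mu$ be a distribution on labelings, and let $d(v,u)=\Pr_{\sigma\sim\mu}[\sigma_v\ne\sigma_u]$. Assume that $d(v,u)\ge n^{-2}$ for all $v\neq u$. Let $\pi$ be a stationary distribution of $P$.

**Lemma 2.** *There are a number $r\ge n^{-2}$ and random states $V,U,W$ such that $W$ has the same law as $V$, and*

1. $\Pr[V=v,U=u]\le n^{2\kappa}\pi(v)P(v,u)$ *for all $v,u$;*
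2. $\Pr[d(V,U)\ge r]\ge1/2$ *and* $\Pr[d(V,U)\ge\tau r]\le1/(100K)$;
3. $\mathbb E\,d(U,W)\le r/(8\Lambda)$.

*Proof.* The weights $\varphi(v,u)=\pi(v)P(v,u)$ form a circulation of total weight one. Let $H(x)$ be the weight of the arcs with $d\ge x$, and let $r>0$ maximize $x^\kappa H(x)$. Since $H(n^{-2})=1$ and $d\le1$, we have $n^{-2}\le r\le1$ and $H(r)\ge n^{-2\kappa}$. Moreover,
$$H(x)\le(r/x)^\kappa H(r)\quad\text{for all }x>0.$$

Put $\rho=r/(32\Lambda)$ and *retain* the arcs with $d\ge\rho$. Their weight satisfies $H(r)\le H(\rho)\le2H(r)$. For the other arcs,
$$\sum_{d(v,u)<\rho}\varphi(v,u)\,d(v,u)\le\int_0^\rho H(x)\,dx\le\frac{2\rho H(r)}{1-\kappa}\le4\rho H(\rho).\tag{3}$$

Decompose $\varphi$ into weighted directed cycles. Choose a cycle together with a retained arc $(V,U)$ on it, where each such pair has probability equal to the cycle's weight divided by $H(\rho)$. Let $W$ be the tail of the next retained arc on that cycle. Passing to the next retained arc is a permutation, so $W$ and $V$ have the same law.

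The law of $(V,U)$ is $\varphi/H(\rho)$ on the retained arcs, which gives items 1 and 2. Item 3 follows from (3) and the triangle inequality. □

Call a state $v$ *heavy* if $\Pr[V=v]\ge\beta(\pi(v)+1/n)$. For heavy $v$,
$$\Pr[V=v]\ge\beta/n,\qquad\Pr[U=u\mid V=v]\le t_0P(v,u).\tag{4}$$
Let $\mathcal A$ be the event that $V$ is heavy and $d(V,U)<\tau r$. Then
$$\Pr[\mathcal A^c]\le2\beta+1/(100K).\tag{5}$$

#### 2.1.3. Hypercontractive pieces

Call a random pair $(V,Y)$ *hypercontractive* if
$$\mathbb E[F(V)G(Y)]\le\|F(V)\|_s\,\|G(Y)\|_2\quad\text{for all real functions }F,G.\tag{6}$$

Let $Y$ be any finite-valued variable defined jointly with $V,U,W$, and write $\omega=(V,U,W,Y)$. Let $\mathcal B\subseteq\mathcal A$ be an event, determined by $\omega$, on which $Y$ takes at most $L$ values. We split almost all of $\mathcal B$ into hypercontractive parts.

**Lemma 3.** *Given $\omega$, one can draw a variable $A$ whose value is $\bot$ or one of at most $nL$ "pieces", so that:*

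1. *$A=\bot$ outside $\mathcal B$, and $\Pr[\mathcal B,\,A=\bot]\le\beta$;*
2. *given $A=a\ne\bot$, the pair $(V,Y)$ is hypercontractive;*
3. *given $A=a\neq\bot$, the ratio $Z_a=\Pr[A=a\mid\omega]/\Pr[A=a\mid V]$ has mean at most $D$;*
4. $I(V;A\mid Y)\le\log D+1$.

*Proof.* Let $p$ and $q$ be the laws of $V$ and $Y$, restricted to their supports. Put $h_0(v,y)=\Pr[\mathcal B,V=v,Y=y]$, and start with $h=h_0$. While $h$ has total mass above $\beta$, choose $F,G\ge0$ that maximize
$$\lambda=\sum_{v,y}h(v,y)F(v)G(y)\quad\text{subject to}\quad\sum_vp(v)F(v)^s=\sum_yq(y)G(y)^2=1 .$$
Constant functions show that $\lambda>\beta$. The equality case of Hölder's inequality gives
$$\sum_yh(v,y)G(y)=\lambda p(v)F(v)^{s-1},\qquad\sum_vh(v,y)F(v)=\lambda q(y)G(y).$$
Hence $\nu=hFG/\lambda$ is a probability distribution with marginals $pF^s$ and $qG^2$. For any $F',G'$, the maximality of $\lambda$, applied to $F|F'|$ and $G|G'|$, shows that $\nu$ satisfies (6). Also, $F$ vanishes at states that are not heavy, so $F\le n/\beta$ by (4).

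Subtract from $h$ the largest multiple $c\nu$ that keeps it nonnegative. Create a piece $a$, and set $\Pr[A=a\mid\omega]=c\nu(V,Y)/h_0(V,Y)$ on $\mathcal B$. Each round zeroes an entry of $h$, so there are at most $nL$ rounds. Assign all remaining probability to $\bot$. Given $A=a$, the pair $(V,Y)$ has law $\nu$. This proves items 1 and 2.

We have $\Pr[A=a\mid\omega]\le cFG/\lambda$, while $\Pr[A=a\mid V]=cF^s$ and $\Pr[A=a\mid Y]=cG^2$. Define $Z'_a=\Pr[A=a\mid\omega]/\Pr[A=a\mid Y]$. Then
$$\mathbb E[Z_a\mid A=a]\le\lambda^{-2}\sum hF^{2-s}G^2,\qquad \mathbb E[Z'_a\mid A=a]\le\lambda^{-2}\sum hF^2 .$$
The marginals of $h$ are at most $p$ and $q$, so both bounds are at most $\lambda^{-2}(\max F)^{1/K}\le D$. This proves item 3.

Finally, $I(V;A\mid Y)\le I(\omega;A\mid Y)=\mathbb E\log Z'_A$, with $Z'_\bot$ defined by the same formula. By Jensen's inequality, the pieces contribute at most $\log D$. The value $\bot$ contributes at most $\max_{0<x\le1}x\log(1/x)\le1$. □

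We next record two consequences of (6). The first is the classical passage from hypercontractivity to a spectral gap (Ahlswede & Gács, 1976). The second follows the idea of enumerating a small top eigenspace (Kolla, 2011; Arora et al., 2010; Barak et al., 2012).

Let $TG(v)=\mathbb E[G(Y)\mid V=v]$, with adjoint $T^*F(y)=\mathbb E[F(V)\mid Y=y]$. For a $\pm1$ function $F$, let $\operatorname{mi}(F)=\min_{g=\pm1}\Pr[F(V)\ne g]$ be the probability of its minority value.

**Lemma 4.** *Let $(V,Y)$ be hypercontractive, with $V$ taking at most $n$ values.*

1. *For all $\pm1$ functions $F,G$, we have $\operatorname{mi}(F)\le2K\Pr[F(V)\neq G(Y)]$.*
2. *The functions $TG$, for $\pm1$-valued $G$, are covered by $(3/\beta)^N$ balls of radius $2\beta$ in $L^2$, where $\log N=O(K^3\log^3K)$.*

*Proof.* By (6), $\|T^*F\|_2\le\|F\|_s$ for all real $F$. Apply this to $1+z(F-\mathbb EF)$ and compare the terms of order $z^2$ as $z\to0$. This gives $\operatorname{Var}T^*F\le(s-1)\operatorname{Var}F$. For $\pm1$ functions, therefore,
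$$2\Pr[F\ne G]\ge\mathbb E\big[1-|T^*F|\big]\ge\tfrac12\mathbb E\big[1-(T^*F)^2\big]\ge\frac{\operatorname{Var}F}{2K}\ge\frac{\operatorname{mi}(F)}K .$$

For item 2, let $M=TT^*$. The exponent conjugate to $s$ is at least $2+1/K$, so (6) gives $\|MF\|_{2+1/K}\le\|F\|_2$. Since $M$ is a Markov operator, $|MF|^{q/2}\le M|F|^{q/2}$ for $q\ge2$. Hence $\|MF\|_{q(1+1/(2K))}\le\|F\|_q$. After $j=O(K\log K)$ iterations, we obtain $\|M^jF\|_q\le\|F\|_2$ for some $q\ge2\log n$.

Let $\phi_1,\dots,\phi_N$ be an orthonormal eigenbasis for the eigenvalues of $M$ above $\beta^2$. On their span, $\|F\|_q\le\beta^{-2j}\|F\|_2$. Fix a state $v$ of probability $p(v)>0$, and put $N_v=\sum_i\phi_i(v)^2$. The function $F=\sum_i\phi_i(v)\phi_i$ has $F(v)=\|F\|_2^2=N_v$. Thus $N_v\le\beta^{-4j}p(v)^{-2/q}$, and
$$N=\sum_vp(v)N_v\le\beta^{-4j}\sum_vp(v)^{1-2/q}\le\beta^{-4j}n^{2/q}\le3\beta^{-4j}.$$
By (2), $\log N=O(K^3\log^3K)$. Every $TG$ with $\|G\|_2\le1$ lies within $\beta$ of the unit ball of this span. That ball has a $\beta$-net of size at most $(3/\beta)^N$. □

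We now show that a labeling that avoids suitable tests is almost constant on a piece. The bound has no additive error. This matters because the scale $r$ can be polynomially small.

**Lemma 5.** *Fix a piece $a$ from Lemma 3, and condition all probabilities on $A=a$. There are a set of "regular" states, of probability at least $1-2\beta/\varepsilon$, and a list of at most $n+(3/\beta)^N$ tests of width at most $Dt_0/\beta^2$, with the following property. For every $\sigma$ that avoids the list and every $\pm1$ function $G$, some sign $g$ satisfies*
$$\Pr[V\text{ regular},\ \sigma_V\ne g]\le2C_0\Pr[\sigma_U\ne G(Y)]+\xi\Pr[\sigma_V\ne\sigma_U].\tag{7}$$

*Proof.* Let $J$ be the event $Z_a\le D/\beta$. By Markov's inequality, $\Pr[J^c]\le\beta$. By Bayes' rule, $Z_a$ is the density of the law of $\omega$ given $V=v$ and $A=a$, relative to its original law given $V=v$. With (4), this yields
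$$\Pr[J,\,U=u\mid V=v]\le(Dt_0/\beta)P(v,u).\tag{8}$$
Call $v$ regular if it has positive probability and $\Pr[J^c\mid V=v]\le\varepsilon/2$. The other states have total probability at most $2\beta/\varepsilon$.

*The tests.* For each regular $v$, list the law of $(V,U)$ given $J$ and $V=v$. A labeling that avoids these tests satisfies
$$\sigma_v\,\mathbb E[\sigma_U\mid V=v]>\varepsilon\quad\text{for all regular }v.\tag{9}$$

Next, for each center $\psi$ of the cover in Lemma 4, let $F=\operatorname{sign}\psi$, with $\operatorname{sign}0=1$. Restrict the law of $\omega$ to $J$. For each $y$, scale down the heavier of the two parts $\{Y=y,F(V)=1\}$ and $\{Y=y,F(V)=-1\}$ until their masses agree. Call the resulting measure $\theta_F$. By item 1 of Lemma 4, its total mass satisfies
$$|\theta_F|\ge2\sum_y\min_{g=\pm1}\Pr[Y=y,F(V)=g]-2\beta\ge\operatorname{mi}(F)/K-2\beta.\tag{10}$$
If $|\theta_F|\ge\beta$, list the law of $(V,U)$ under $\theta_F/|\theta_F|$. By (8), tests of both kinds have the stated width.

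*A bound with additive error.* Let $\sigma$ avoid the list. Put $\eta=\Pr[\sigma_U\ne G(Y)]$ and $b=\Pr[\sigma_V\neq\sigma_U]$. Choose a center $\psi$ within $2\beta$ of $TG$, and let $F=\operatorname{sign}\psi$. Then
$$\mathbb E\big|\psi(V)-\mathbb E[\sigma_U\mid V]\big|\le2\beta+2\eta .$$
By (9), the difference exceeds $\varepsilon$ at each regular $v$ with $F(v)\ne\sigma_v$. Hence
$$\Pr[F(V)\neq\sigma_V]\le(2\eta+4\beta)/\varepsilon.\tag{11}$$

Under $\theta_F$, the event $F(V)\ne G(Y)$ has mass exactly $|\theta_F|/2$. If the test for $F$ is listed, the event $\sigma_V\ne\sigma_U$ has mass below $(1/2-\varepsilon)|\theta_F|$. It follows that $\varepsilon|\theta_F|\le\Pr[F(V)\ne\sigma_V]+\eta$, and so $|\theta_F|\le(3\eta+4\beta)/\varepsilon^2$. The last bound also holds if the test is not listed, since then $|\theta_F|<\beta$. Together with (10) and (11), it gives
$$\operatorname{mi}(\sigma)\le C_0(\eta+\beta).$$

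*Removing the additive error.* Let $g$ be a majority value of $\sigma_V$. Let $\Delta$ be the set of regular states with label $-g$, and put $x=\Pr[V\in\Delta]\le\operatorname{mi}(\sigma)$. If $\eta\ge\beta$ or $x\le4\eta$, then (7) follows. So assume that $\eta<\beta$ and $x>4\eta$. In particular, $x\le2C_0\beta$.

Item 1 of Lemma 4 gives $\operatorname{mi}(\sigma)\le2K(b+\eta)$, and hence $\Pr[G(Y)\ne g]\le3K(b+\eta)$. By (9) and (6),
$$x/4\le x/2-\eta\le\Pr[V\in\Delta,\ G(Y)\ne g]\le x^{1/s}\sqrt{3K(b+\eta)} .$$
Since $2/s-1\ge1/(2K)$, squaring and dividing by $x$ yields
$$x\le48K(2C_0\beta)^{1/(2K)}(b+\eta)=\xi(b+\eta).$$
This implies (7). □

#### 2.1.4. Summaries

**Lemma 6.** *For $\mu$ as in Section 2.1.2, there is a list of at most $\exp\exp(O(K^3\log^3K))$ tests, each of width at most $\exp(O(K^3))$, such that $\sigma\sim\mu$ hits some test with probability at least $1/(16n^2)$.*

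*Proof.* We construct summaries $Y_0,\dots,Y_K$ of $W$. Each is drawn from a distribution that depends only on $W$, and may take the value $\bot$. Put $Y_0=W$.

Given $Y_j$, apply Lemma 3 with $Y=Y_j$ and the event $\mathcal B_j=\mathcal A\cap\{Y_j\ne\bot\}$. List the tests of Lemma 5 for every piece. Let $A'=A$ if $A$ is a piece for which $V$ is regular, and let $A'=\bot$ otherwise. Draw $Y_{j+1}$ from $W$ using the conditional law of $A'$ given $V$. Since $W$ and $V$ have the same law,
$$(W,Y_{j+1})\text{ has the same law as }(V,A').\tag{12}$$

The summary $Y_j$ has at most $n^{j+1}$ values other than $\bot$. Also, $\Pr[Y_{j+1}=\bot]\le\Pr[\mathcal B_j^c]+\beta+2\beta/\varepsilon$. With (5), induction gives
$$\Pr[\mathcal B_j^c]\le\frac{j+1}{50K}\le\frac1{50}\qquad(j<K).$$

*The summaries predict labels.* For a fixed labeling $\sigma$, define
$$c(\sigma)=\Pr[\sigma_U\ne\sigma_W],\qquad b(\sigma)=\Pr[\mathcal A,\ \sigma_V\ne\sigma_U],$$
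$$\eta_j(\sigma)=\min_G\Pr[Y_j\ne\bot,\ \sigma_U\ne G(Y_j)],$$
where $G$ ranges over $\pm1$ functions. Clearly $\eta_0\le c$. Suppose that $\sigma$ avoids the listed tests. Sum (7) over the pieces, weighted by their probabilities, and use (12). This gives $\eta_{j+1}\le c+2C_0\eta_j+\xi b$. Consequently,
$$\eta_j\le\Lambda(c+\xi b)\qquad(j\le K).\tag{13}$$

*Some summary reveals little about $U$ given $V$.* Let $I_j=I(W;Y_j)\in[0,\log n]$. The variable $A'$ is determined by $A$ and one further bit. So (12) and item 4 of Lemma 3 give
$$I_{j+1}=I(V;A')\le I(V;Y_j)+I(V;A'\mid Y_j)\le I(V;Y_j)+\log D+2 .$$
By the chain rule and data processing,
$$I(V;Y_j)+I(U;Y_j\mid V)=I(V,U;Y_j)\le I_j .$$
Summing over $j<K$, we find an index $j<K$ with
$$I(U;Y_j\mid V)\le\iota:=K^3+\log D+2.$$
Fix this index, and write $Y=Y_j$.

*The last tests.* Let $Z$ be the ratio $\Pr[U=u\mid V=v,Y=y]/\Pr[U=u\mid V=v]$, evaluated at $(V,U,Y)$. Then $\mathbb E\log Z\le\iota$. The negative part of $\log Z$ has mean at most $\mathbb E[1/Z]\le1$. Hence $\Pr[Z>t_1]\le1/50$ for $t_1=\exp(50(\iota+1))$.

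Put $\mathcal D_0=\mathcal B_j\cap\{Z\le t_1\}$. For each $(v,y)$ with $\Pr[\mathcal D_0\mid V=v,Y=y]\ge1/2$, list the law of $(V,U)$ given $\mathcal D_0$, $V=v$ and $Y=y$. By (4), it has width at most $2t_0t_1$. Let $\mathcal D$ be the part of $\mathcal D_0$ on which $(V,Y)$ is such a pair. Then $\Pr[\mathcal D^c]\le2\Pr[\mathcal D_0^c]\le1/4$.

If $\sigma$ avoids the test for $(v,y)$, then $\sigma_v$ is the majority value of $\sigma_U$ under that test. So it predicts $\sigma_U$ at least as well as any constant $G(y)$ does. Summing over $(v,y)$ gives $\Pr[\mathcal D,\sigma_V\ne\sigma_U]\le\eta_j(\sigma)$. By (13), the function
$$\Phi(\sigma)=\Pr[\mathcal D,\ \sigma_V\ne\sigma_U]-\Lambda\big(c(\sigma)+\xi b(\sigma)\big)$$
is therefore nonpositive on labelings that avoid the whole list. It is at most one on all labelings.

*Averaging.* By Lemma 2, with probability at least $1/4$ both $\mathcal D$ and $d(V,U)\ge r$ hold. On $\mathcal A$ we have $d(V,U)<\tau r$. Thus
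$$\mathbb E_{\sigma\sim\mu}\Phi(\sigma)\ge\frac r4-\Lambda\Big(\frac r{8\Lambda}+\xi\tau r\Big)=\frac r{16}\ge\frac1{16n^2}.$$
This proves the bound on the hitting probability. The list has at most $Kn^{K+1}(n+(3/\beta)^N)+n^{K+1}$ tests. The bounds on its length and width follow from (2) and Lemma 4. □

*Proof of Lemma 1.* Start with the empty list. For each pair of distinct states, let $\Sigma_{vu}$ be the set of labelings that avoid the current list and separate $v$ from $u$. If one of these sets is empty, we are done.

Otherwise, let $\mu$ choose a uniform pair and then a uniform member of its set. Then $d(v,u)\ge n^{-2}$ for all pairs. Add the tests of Lemma 6. Some $\Sigma_{vu}$ loses at least a fraction $1/(16n^2)$ of its members.

The sum of the numbers $\log|\Sigma_{vu}|$ starts below $n^3$. It drops by at least $1/(16n^2)$ per round, and it is nonnegative while no set is empty. So the process ends after $O(n^5)$ rounds, and some $t=\exp(O(K^3\log^3K))$ suffices. □

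#### 2.1.5. Approximation factor

Let $\widehat C$ initially be the linearized solution, and let $B=f(\widehat C)$. If $B=0$, return $\widehat C$. Otherwise run Explore$(0)$ from Algorithm 1. Return $\widehat C$ as soon as such a run finishes without a restart.

---

**Algorithm 1.** Explore$(w)$, for $w\in P_f$

If $|w|>(1-2\varepsilon)B$, return. Otherwise make each node a block, and repeat the following steps until one block remains.

1. If some block has $f(\delta(v))<(1-\varepsilon)B$, set $\widehat C=\delta(v)$ and $B=f(\widehat C)$, abandon all calls, and restart from Explore$(0)$.
2. For each block $v$, find $z_v\ge0$ supported on $\delta(v)$ with $|z_v|=\varepsilon B$ and $w+z_v\in P_f$.
3. Apply Lemma 1 to the chain on the blocks with $P(v,u)=z_v(\mathcal E(v,u))/(\varepsilon B)$ for $u\ne v$.
4. For each listed test $y$, call Explore$(w+\hat y)$, where
$$\hat y=\frac1t\sum_{v,u:\,P(v,u)>0}\frac{y(v,u)}{P(v,u)}\;z_v\big|_{\mathcal E(v,u)} .$$
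5. Merge the blocks $v_0,u_0$ given by Lemma 1.

---

**Theorem 7.** *For every fixed $\alpha>2$, a deterministic algorithm with unrestricted computation finds an $\alpha$-approximate solution of Problem (1) with*
$$\exp\exp\big(O((\log n)^{3/4}(\log\log n)^3)\big)=2^{n^{o(1)}}$$
*queries.*

*Proof.* Choose $\varepsilon\in(0,1/4)$ with $2/(1-2\varepsilon)^2\le\alpha$.

To carry out step 2, raise the coordinates of $w$ in $\delta(v)$ one at a time, each as far as $P_f$ allows. Each raise takes one submodular minimization. Afterwards every edge of $\delta(v)$ lies in a tight set, so a single tight set contains $\delta(v)$. The total weight is then at least $f(\delta(v))\ge|w|+\varepsilon B$. Scaling down the increase gives $z_v$.

In step 4, the width bound gives $\hat y\le\sum_vq(v)z_v$ for a probability distribution $q$. Since $P_f$ is convex and down-closed, $w+\hat y\in P_f$. Also, $|\hat y|=\varepsilon B/t$.

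Consider a run without a restart, and any call in it that enters the loop. Since $\sigma^*$ is not constant, there is a first merge that joins nodes with different labels. Just before this merge, $\sigma^*$ is a labeling of the blocks that separates $v_0$ from $u_0$. So it hits a listed test $y$, which means that $\hat y(C^*)\ge(1/2-\varepsilon)|\hat y|$.

Follow such tests from the root. We reach some $w\in P_f$ with $|w|>(1-2\varepsilon)B$ and
$$\mathrm{OPT}\ge w(C^*)\ge(\tfrac12-\varepsilon)|w|>\tfrac12(1-2\varepsilon)^2B .$$
Thus $f(\widehat C)\le\alpha\,\mathrm{OPT}$.

The recursion has depth at most $1+t/\varepsilon$. Each call has at most $n\exp(t)$ children and makes polynomially many queries. There are $O(\log m)$ restarts, since each shrinks $B$ by a factor $1-\varepsilon$. The total number of queries is $\exp(O(t^2+t\log n))$. □

### 2.2. Factors below two

To get below two, we guess sets that lie entirely in $C^*$ and measure progress by their marginal cost. Fomin et al. (2023) branch in this way on segments of a shortest cycle.

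**Theorem 8.** *For $0<\varepsilon\le1$, a deterministic algorithm finds a $(1+\varepsilon)$-approximate solution of Problem (1) with $\exp\big(O(\sqrt{n/\varepsilon}\,\log^{3/2}n)\big)$ queries and arithmetic operations.*

*Proof.* Put $k=\lceil\sqrt{n\log n/\varepsilon}\,\rceil$. If $n\le32k$, enumerate all cuts. If the linearized solution has cost zero, return it. Otherwise, by trying $O(\log m)$ values, we may assume that we know $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Let $\theta=B/k$.

The procedure below keeps an edge set $Q$, initially empty. It asks questions of the form "is $F\subseteq C^*$?", and only for sets with $f(F\mid Q)\ge\theta$. After a yes, it adds $F$ to $Q$. With truthful answers, $Q\subseteq C^*$, so at most $k$ answers are yes.

We run the procedure on all answer sequences with at most $k$ yeses, drop runs that cannot continue, and return the cheapest cut recorded. It suffices to analyze the truthful run.

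*First phase.* Make each node a block. While two blocks satisfy $f(\mathcal E(v,u)\mid Q)\ge\theta$, ask about $\mathcal E(v,u)$, and merge the blocks if the answer is no. The labeling $\sigma^*$ stays constant on each block, so at least two blocks remain. At the end, record every cut $\delta(v)$.

We may assume that all these cuts cost more than $(1+\varepsilon)\mathrm{OPT}$. Then $f(\delta(v)\mid C^*)>\varepsilon k\theta/2$ for each block $v$. Add the sets $\mathcal E(v,u)$, $u\neq v$, to $C^*$ in any order, and let $z_v(u)$ be the successive marginal costs. They lie in $[0,\theta]$ and sum to more than $\varepsilon k\theta/2$. By submodularity, every set $S$ of blocks other than $v$ satisfies
$$f(\mathcal E(v,S)\mid C^*)\ge\sum_{u\in S}z_v(u).$$

Include each block in $S$ independently with probability $32\log n/(\varepsilon k)\le32k/n<1$. For each $v$, the sum $\sum_{u\in S\setminus\{v\}}z_v(u)/\theta$ has mean at least $16\log n$. By a Chernoff bound, it is below one with probability at most $n^{-2}$. Also, $\Pr[|S|>96k]\le1/3$. Hence some set $S$ of at most $96k$ blocks satisfies
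$$f(\mathcal E(v,S)\mid C^*)\ge\theta\quad\text{for all }v\notin S.\tag{14}$$

*Second phase.* Enumerate all sets $S$ of at most $96k$ blocks, together with all labelings of $S$. Consider a set that satisfies (14), labeled as in $\sigma^*$.

For $v\notin S$, split $\mathcal E(v,S)$ into two parts according to the label in $S$. One part lies in $C^*$, and the other is disjoint from it. By (14), the disjoint part has marginal cost at least $\theta$ given $Q$. So there is a part that we may ask about. Any such part is nonempty, and the answer reveals the label of $v$. After treating all $v\notin S$, record the resulting labeling if it is not constant. On this run it equals $\sigma^*$.

A run asks at most $2n+k$ questions, so there are $n^{O(k)}$ runs in total. □

### 2.3. Discussion

The constant two enters the upper bound through the measure $\theta_F$ in Lemma 5. When a summary receives equal weight from both sides of a cut, either label for that summary cuts exactly half of the weight. The lower bound below rests on the same fraction: a random labeling cuts about half of any large fixed edge set.

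Three questions remain open. We do not know whether polynomially many queries suffice above factor two. We do not know whether the bound of Theorem 7 also holds for running time, as our proof enumerates labelings and solves the nonconvex problems of Lemma 3. At factor exactly two, we have only the upper bound of Theorem 8.

## 3. Hardness

We now show that the exponent $1/2$ in Theorem 8 and the constant two in Theorem 7 are best possible.

**Theorem 9.** *Fix $1\le\alpha<2$. For all sufficiently large $n$, every randomized $\alpha$-approximation algorithm for Problem (1) needs at least*
$$\tfrac12\cdot2^{(2-\alpha)\sqrt{n-1}/8}-1$$
*queries in the worst case. This holds even if $\mathcal G$ is complete and $f$ is a matroid rank function.*

*Proof.* We use the pair of functions from Jegelka & Bilmes (2011), who follow Svitkina & Fleischer (2008) and Goemans et al. (2009). Here the hidden set is a random cut of the complete graph.

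Put $\ell=n-1$, $\varepsilon=(2-\alpha)/8$ and $b=\lceil(1/2+\varepsilon)\ell\rceil$. For large $n$, we have $\alpha b<\ell$ and $\varepsilon\sqrt\ell\ge2$. Draw $\sigma$ uniformly from $\{\pm1\}^n$, let $R=\delta(\sigma)$, and define
$$h(C)=\min\{|C|,\ell\},\qquad f_R(C)=\min\big\{|C\setminus R|+\min\{|C\cap R|,b\},\ \ell\big\}.$$
The function $h$ is the rank function of a uniform matroid. The function $f_R$ is the rank function of the laminar matroid whose independent sets have at most $\ell$ edges, at most $b$ of them in $R$. Every cut of the complete graph has at least $\ell$ edges, and so costs $\ell$ under $h$. In contrast, $f_R(R)\le b$.

Fix an edge set $Q$. Choose a set $Q'$ of exactly $\ell$ edges that contains $Q$ or is contained in $Q$. If $|Q'\cap R|\le b$, then $Q'$ is independent, and $f_R(Q)=h(Q)$. Now
$$|Q'\cap R|=\frac{\ell-X}2,\qquad X=\sum_{uv\in Q'}\sigma_u\sigma_v,\qquad\|X\|_2=\sqrt\ell .$$
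A polynomial of degree two in independent uniform signs satisfies $\|X\|_q\le(q-1)\|X\|_2$ for $q\ge2$ (Bonami, 1970; see O'Donnell, 2014, Theorem 9.21). With $q=\varepsilon\sqrt\ell$, we get
$$\Pr[f_R(Q)\ne h(Q)]\le\Pr[|X|>2\varepsilon\ell]\le\Big(\frac{q\sqrt\ell}{2\varepsilon\ell}\Big)^q=2^{-\varepsilon\sqrt\ell}.$$
Conditioning on $\sigma$ being nonconstant increases this bound by a factor of at most $4/3$.

Fix the random bits of an algorithm that makes at most $M$ queries, and run it on $h$. This determines at most $M+1$ sets: its queries and its output cut. If $f_R$ agrees with $h$ on all of them, then on $f_R$ the algorithm returns the same cut. That cut costs $\ell>\alpha b$, so the algorithm fails. Averaging over $R$ and the random bits gives $2/3\le\frac43(M+1)2^{-\varepsilon\sqrt\ell}$. □

Exact minimization is harder still. As in Fomin et al. (2023), we change a function on a single set.

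**Theorem 10.** *Every randomized algorithm that solves Problem (1) exactly for all nondecreasing submodular costs needs $\Omega(2^n/\sqrt n)$ queries on the complete graph.*

*Proof.* Let $\mathcal R$ be the family of cuts with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, so that $|\mathcal R|=\Omega(2^n/\sqrt n)$. Define
$$h(C)=\big|\{R\in\mathcal R:C\not\subseteq R\}\big|+1-2^{-|C|}.$$
No cut of a complete graph contains another. Hence the minimum cuts for $h$ are exactly the members of $\mathcal R$.

The counting term is nondecreasing and submodular. Because of the remaining term, distinct edges $e,e'\notin C$ satisfy
$$h(C+e)-h(C)\ge2^{-m},\qquad h(C+e)+h(C+e')-h(C)-h(C+e+e')\ge2^{-m},$$
where the first inequality holds for every $e\notin C$. So lowering $h$ by $2^{-m}$ at a single $R\in\mathcal R$ preserves monotonicity and submodularity, and it makes $R$ the unique optimum.

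Choose $R$ uniformly. An algorithm behaves as it does on $h$ until it queries $R$. With $M$ queries, it therefore returns $R$ with probability at most $(M+1)/|\mathcal R|$. □

## References

Ahlswede, R. and Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4(6), 1976.

Arora, S., Barak, B., and Steurer, D. Subexponential algorithms for unique games and related problems. In *FOCS*, 2010.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., and Zhou, Y. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

Fomin, F. V., Golovach, P. A., Korhonen, T., Lokshtanov, D., and Stamoulis, G. Shortest cycles with monotone submodular costs. In *SODA*, 2023. arXiv:2211.04797.

Fujishige, S. *Submodular Functions and Optimization*. Elsevier, 2nd edition, 2005.

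Ghaffari, M., Karger, D. R., and Panigrahi, D. Random contractions and sampling for hypergraph and hedge connectivity. In *SODA*, 2017.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *ICML*, 2011.

Jegelka, S. and Bilmes, J. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017.

Kolla, A. Spectral algorithms for unique games. *Computational Complexity*, 20(2), 2011.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. In *FOCS*, 2008.
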